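# Isotonized Kernel Estimation of a Regression Function of Several Variables: Limiting Distribution at an Interior Point

Claude

*Autonomous unpublished manuscript*

## Summary

Let $Y_i=g(x_i)+e_i$, where $g$ is nondecreasing in each of its $d$ arguments, the design is fixed and evenly spread over $[0,1]^d$, and the errors are i.i.d. with finite variance. Let $g_n^{**}$ be the least squares isotonic regression, over a fine grid, of a kernel estimator whose kernel is a symmetric, Hölder continuous density of compact support. For every $d$, we find the limiting distribution of $g_n^{**}(x)$ on the scale of the standard error of the kernel estimator. The point $x$ is interior, and the departure from linearity over a few bandwidths around $x$ must be negligible on that scale. No lower bound is placed on the partial derivatives.

The limit is standard normal exactly when all the rescaled slopes tend to infinity, and it is degenerate when one of them tends to zero. In the remaining cases it comes from the isotonic regression, over the whole of $\mathbb R^d$, of a Gaussian field with a linear trend, which is shown to be well defined. Each of these laws is at least as concentrated as the standard normal. With undersmoothing, the normal confidence interval centered at $g_n^{**}(x)$ is therefore asymptotically valid uniformly over monotone functions whose gradients lie in a Hölder ball, including those with flat parts.

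*Key Words and Phrases:* Confidence interval; Gaussian isoperimetry; isotonic regression; kernel estimator; stationary field; upper set.

## 1. Introduction.

Order $\mathbb R^d$ coordinatewise, and suppose that

$$Y_i=g(x_i)+e_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $g$ is a nondecreasing function on $[0,1]^d$ which may depend on $n$. The $e_i$ are i.i.d. from a fixed law with mean $0$ and variance $\sigma^2\in(0,\infty)$. The design point $x_i$ lies in $A_i$, where $A_1,\dots,A_n$ partition $[0,1]^d$ into sets of volume $1/n$ and diameter at most $\rho_n=O(n^{-1/d})$. The kernel $k$ is an even probability density of compact support, and $k\in\mathrm{Lip}(\beta)$ on $\mathbb R^d$ for some $\beta\in(0,1]$.

For $d=1$, Cheng and Lin (1979) smooth the data, isotonize the result over a grid, and give a normal limit on which a confidence interval can be based. Their grid is so coarse that the isotonic step changes nothing at a given point, with probability tending to one. The normal limits of Mammen (1991) for $d=1$, and of Westling, van der Laan and Carone (2020) for general $d$, also rest on showing that this step is negligible. They require positive slopes, and the last authors leave the case of vanishing slopes open.

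When the isotonic step is not negligible, the limit is known for $d=1$, where it is the slope of a convex minorant (van der Vaart and van der Laan (2003), Anevski and Hössjer (2006)). No such representation is available for $d\ge2$. The multivariate limit theory of Han and Zhang (2020) concerns a different estimator, built from averages over rectangles.

Nor do known inequalities show that the normal interval survives. Isotonic regression reduces global losses (Chernozhukov, Fernández-Val and Galichon (2009)). It reduces the error in each coordinate for independent normal observations under a linear order (Lee (1981), Kelly (1989)), but this can fail under a partial order (Lee (1988)).

The limit variable is constructed and compared with the normal in Section 2. The main step is to show that, under a linear trend, isotonic regression at a point forgets the distant data. Section 3 gives the limit theorem at an interior point, under a local linearity condition, and the resulting confidence interval.

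The estimators are as follows. For a bandwidth $a_n$, put

$$g_{1n}(y)=\sum_{i=1}^nY_i\int_{A_i}a_n^{-d}k\big((y-z)/a_n\big)\,dz. \tag{1.2}$$

Let $T\subset(0,1)^d$ be a closed box, $w$ a positive continuous function on $T$, and $S_n=T\cap\delta_n\mathbb Z^d$. Then $g_n^{**}$ is the nondecreasing function on $S_n$ which minimizes

$$\sum_{y\in S_n}w(y)\,[g_{1n}(y)-g_n^{**}(y)]^2, \tag{1.3}$$

extended by $g_n^{**}(x)=\max\{g_n^{**}(y):y\in S_n,\ y\le x\}$. We write

$$m_n(y)=\int k(z)g(y-a_nz)\,dz,\qquad \sigma_n^2=\frac{\sigma^2\|k\|_2^2}{na_n^d},\qquad \mathbf 1=(1,\dots,1).$$

The constant $C$ may change from line to line.

## 2. Limiting distribution of the isotonic regression of a stationary field.

A set $U$ is *upper* if $s\in U$ and $s'\ge s$ imply $s'\in U$. Its complement is then *lower*. A *fit* is a triple $(\nu,X,\theta)$ in which $\nu$ is Lebesgue measure on a bounded box or a finite measure of finite support, $X$ is a continuous function, and $\theta:\mathbb R^d\to[-\infty,\infty]$ is a nondecreasing version of the $L^2(\nu)$ projection of $X$ on the nondecreasing functions.

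We use the following standard facts (Brunk (1965), Barlow et al. (1972)). The projection preserves order and commutes with the addition of constants. Also, $\int_V(X-\theta)\,d\nu\le0$ for every upper set $V$, with equality for $V=U_t=\{\theta>t\}$. Thus $U_t$ maximizes $\int_V(X-t)\,d\nu$, and comparison with $U_t\cup V$ and $U_t\cap V$ gives

$$\int_{V\setminus U_t}(X-t)\,d\nu\le0\le\int_{U_t\setminus V}(X-t)\,d\nu. \tag{2.1}$$

In particular, for a lower set $O$,

$$\operatorname*{ess\,sup}_O\theta\le\sup_U\frac1{\nu(U\cap O)}\int_{U\cap O}X\,d\nu, \tag{2.2}$$

where $U$ ranges over the upper sets with $\nu(U\cap O)>0$. Reversing signs and order gives a corresponding lower bound.

The first lemma controls the right side of (2.2). Counting arguments of this kind appear in Hanson, Pledger and Wright (1973). A *diagram* is a finite nonempty lower subset $\Lambda$ of $\mathbb N^d=\{1,2,\dots\}^d$. We write $\bar\xi_\Lambda$ for the mean of $\xi_i$ over $i\in\Lambda$.

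**Lemma 2.1.**

(i) *Let $\nu$ be Lebesgue measure, or the counting measure of a cubic lattice, restricted to a bounded box containing $b$. Cut $O=\{s\le b\}$ into congruent half-open boxes $C_i$, $i\in\mathbb N^d$, numbered from the corner $b$. In the lattice case let their sides be multiples of the mesh. If $f\le\xi_i$ $\nu$-a.e. on $C_i$, then the $\nu$-average of $f$ over $U\cap O$ is at most $\sup_\Lambda\bar\xi_\Lambda$ for every upper set $U$.*

(ii) *The diagrams of size at most $m$ number at most $\exp(Cm^{1-1/(2d)})$, and their union has at most $m(1+\log m)^{d-1}$ points.*

(iii) *Suppose that $Ee^{\tau\xi_i}\le e^{\tau\mu}$ for some $\tau>0$ and all $i$, and that the $\xi_i$ are independent within each residue class modulo $r\mathbb Z^d$. Then, for $M>0$,*

$$P\Big[\max_{m\le|\Lambda|<2m}\bar\xi_\Lambda>\mu+M\Big]\le\exp\big(Cm^{1-1/(2d)}-r^{-d}\tau Mm\big). \tag{2.3}$$

**Proof.** (i) Translation by one box toward $b$ shows that $n_i=\nu(U\cap C_i)$ is nonincreasing in $i$. Each set $\{i:n_i>l\}$, $l\ge0$, is therefore a diagram or empty. Integration over $l$ gives $\sum n_i\xi_i\le\sup_\Lambda\bar\xi_\Lambda\sum n_i$.

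(ii) If $i\in\Lambda$ and $|\Lambda|\le m$, then $i_1\cdots i_d\le m$. This gives the bound on the union. It also shows that $i$ lies on a line parallel to an axis whose $d-1$ fixed coordinates have product at most $m^{1-1/d}$. There are at most $dm^{1-1/d}(1+\log m)^{d-1}$ such lines, and $\Lambda$ meets each in an initial segment of length between $0$ and $m$. These lengths determine $\Lambda$.

(iii) Hölder's inequality over the $r^d$ classes gives $E\exp(r^{-d}\tau\sum_\Lambda\xi_i)\le\exp(r^{-d}\tau\mu|\Lambda|)$. Apply Markov's inequality and (ii). □

Put $\ell(s)=s_1+\dots+s_d$. The next proof confines the level sets of a fit between the solutions of two problems with extreme boundary values, and uses stationarity to close the gap. This strategy is borrowed from statistical mechanics; compare Lebowitz and Martin-Löf (1972) and Aizenman and Wehr (1990).

**Lemma 2.2.** *Let $Z$ be a stationary field on $\mathbb R^d$ with continuous paths and $E|Z(0)|<\infty$, and let $X=\ell+Z$. Call a sequence of random fits $(\nu_n,X_n,\theta_n)$, on the same probability space, regular if it has the following two properties:*

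(i) *for every cube $Q$, with the supremum taken over upper sets,*

$$\sup_U\Big\{\Big|\int_{U\cap Q}X_n\,d\nu_n-\int_{U\cap Q}X\,ds\Big|+\Big|\nu_n(U\cap Q)-\int_{U\cap Q}ds\Big|\Big\}\xrightarrow{P}0;$$

(ii) *there is a constant $C$ such that $\limsup_nP[|\theta_n(s)-\ell(s)|\ge M]\le Ce^{-M/C}$ for all $s$ and $M$.*

*Then $\theta_n(0)$ converges in probability for every regular sequence, and the limit is the same for all of them.*

**Proof.** Let $H=\{\ell=0\}$. For $y\in H$ write $(y,u)$ for the point $y+(u/d)\mathbf 1$, so that $\ell(y,u)=u$. Normalize the measure on $H$ so that $ds=dy\,du$. When $d=1$, $H$ is a single point.

Call $h:H\to\mathbb R$ *admissible* if $\{u>h(y)\}$ is an upper set, that is, if

$$h(y')-h(y)\le d\max_j(y_j-y_j')\qquad\text{for all }y,y'\in H. \tag{2.4}$$

The right side lies between $|y-y'|$ and $d|y-y'|$. Hence 1-Lipschitz functions are admissible, and admissible functions are $d$-Lipschitz. Maxima and minima preserve (2.4). The property is also local, since it can be checked along segments. Every upper set $U$ other than $\emptyset$ and $\mathbb R^d$ has an admissible *height* $h$, with $\{u>h\}\subset U\subset\{u\ge h\}$.

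*Step 1: extreme boundary values.* Fix $\kappa\in(0,1]$ and $M\ge2d$, and put $R=M^4$. For a level $t$ and a closed ball $B\subset H$, consider the problems

$$\text{minimize }\int_H\int_{t\pm M}^{h(y)}[X(y,u)-t]\,du\,dy \tag{2.5}$$

over admissible $h$ with $|h-t|\le M$ everywhere and $h=t\pm M$ off $B$.

These classes are compact. The values of (2.5) at $h\wedge h'$ and $h\vee h'$ have the same sum as its values at $h$ and $h'$, so the minimizers form a compact lattice. Let $p^+_{t,B}$ be the largest minimizer for the sign $+$, and $p^-_{t,B}$ the smallest for the sign $-$. Their values are semicontinuous, hence measurable, functions of $X$.

If $B\subset B'$, the same identity shows that $p^-_{t,B}\wedge p^-_{t,B'}$ is a minimizer for $B$, and likewise $p^+_{t,B}\vee p^+_{t,B'}$. Therefore

$$p^-_{t,B}\le p^-_{t,B'},\qquad p^+_{t,B'}\le p^+_{t,B}. \tag{2.6}$$

We omit $B$ from the notation when it is $B(0,2R)$.

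*Step 2: the gap is small.* Let $p=p^+_{0,B(0,R)}$, $q=p^-_{\kappa,B(0,R)}$ and $\phi(y)=M+|y|-R$. The functions

$$p'=p\wedge(q\vee\phi),\qquad q'=q\vee(p\wedge(-\phi))$$

are competitors in the problems solved by $p$ and $q$, respectively. Thus

$$\int_H\int_{p'}^{p}X\,du\,dy\le0\le\int_H\int_q^{q'}(X-\kappa)\,du\,dy.$$

Both regions of integration lie in $\{|y|\le R,\ |u|\le M\}$, and over $|y|\le R-2M$ both equal $\{q<u<p\}$. Subtraction gives

$$\kappa\int_{|y|\le R-2M}(p-q)_+\,dy\le2\int_{R-2M<|y|\le R}\int_{-M}^M|X|\,du\,dy. \tag{2.7}$$

For $|y|\le R$ we have $B(0,R)\subset B(y,2R)$. By (2.6) and stationarity along $H$, it follows that $E[p(y)-q(y)]_+\ge E[p_0^+(0)-p_\kappa^-(0)]_+$. Taking expectations in (2.7), we bound the latter by $CM^3/(\kappa R)$.

By stationarity in the direction $\mathbf 1$, the law of $(p^-_{t+\kappa}(0)-t,\ p_t^+(0)-t)$ does not depend on $t$. Consequently

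$$\int P[p^-_{t+\kappa}(0)\le0\le p_t^+(0)]\,dt=E[p_0^+(0)-p_\kappa^-(0)]_+\le\frac C{\kappa M}. \tag{2.8}$$

*Step 3: comparison with the fits.* Take two regular sequences, with fitted functions $\theta_n$ and $\tilde\theta_n$, and fix $t$. Let $h_n$ be the height of $\{\theta_n>t+2\kappa\}$ and $\tilde h_n$ that of $\{\tilde\theta_n>t-\kappa\}$. Let $E_n$ be the event that both heights exist and are within $M$ of their respective levels on $B(0,2R+1)$. Apply (ii) at distance $M-d$ above and below these levels, over a 1-net of the ball. Since heights are $d$-Lipschitz, this gives

$$\limsup_nP(E_n^c)\le CR^{d-1}e^{-M/C}. \tag{2.9}$$

On $E_n$, let $D=\{|y|\le2R,\ h_n(y)<u<p^-_{t+\kappa}(y)\}$. Inside $B(0,2R)$, replace $h_n$ by $h_n\vee p^-_{t+\kappa}$ and $p^-_{t+\kappa}$ by $h_n\wedge p^-_{t+\kappa}$. Since $h_n\ge t+\kappa-M$ on $B(0,2R+1)$, both new functions are admissible by locality, and the second is a competitor in (2.5).

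The set $D$ lies in a cube not depending on $n$, and graphs have Lebesgue measure zero. Hence (2.1) with (i), and the minimality of $p^-_{t+\kappa}$, give

$$\int_D(X-t-2\kappa)\,ds\ge-o_P(1),\qquad\int_D(X-t-\kappa)\,ds\le0.$$

Thus $D$ has volume $o_P(1)$. By the Lipschitz property, $p^-_{t+\kappa}(0)\le h_n(0)+o_P(1)$ on $E_n$. The same argument applied to $\{|y|\le 2R,\ p_t^+<u<\tilde h_n\}$ gives $\tilde h_n(0)\le p_t^+(0)+o_P(1)$ on $E_n$.

*Step 4: conclusion.* If $\tilde\theta_n(0)+\kappa\le t<\theta_n(0)-2\kappa$, then $h_n(0)\le0\le\tilde h_n(0)$. Let $J_n$ be the length of the set of such $t$ in $[-K,K]$. Step 3, Fatou's lemma and (2.8) yield

$$\limsup_nEJ_n\le\frac C{\kappa M}+CKM^{4(d-1)}e^{-M/C}.$$

Letting $M\to\infty$, we find $EJ_n\to0$. Now $J_n\ge\kappa$ whenever $\theta_n(0)-\tilde\theta_n(0)>4\kappa$ and both values lie in $[-K,K]$. Both sequences are tight by (ii), and their roles may be exchanged. Hence $\theta_n(0)-\tilde\theta_n(0)\xrightarrow{P}0$. Applied to pairs of subsequences of one regular sequence, this shows that $\theta_n(0)$ is Cauchy in probability. □

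From now on $W$ is white noise on $\mathbb R^d$ and

$$Z(v)=\|k\|_2^{-1}\int k(v-z)\,dW(z).$$

This stationary Gaussian field has unit variance, continuous paths and a finite range of dependence. For $c\in(0,\infty]^d$ write $s/c=(s_1/c_1,\dots,s_d/c_d)$, with $1/\infty=0$, and put

$$X_c(s)=\ell(s)+Z(s/c). \tag{2.10}$$

For finite $c$ this is the field $c\cdot v+Z(v)$ with the axes rescaled.

**Theorem 2.3.** *Let $c\in(0,\infty]^d$, and let $D_n$ be bounded boxes which eventually contain every bounded set. Let $\theta_n$ be the isotonic regression of $X_c$ for Lebesgue measure on $D_n$, in its left continuous version. Then $\theta_n(0)$ converges in probability to a variable $\zeta_c$ which does not depend on the boxes. Moreover:*

(i) *the law of $\zeta_c$ is symmetric and has no atoms;*

(ii) *$P[|\zeta_c|\le z]\ge2\Phi(z)-1$ for all $z>0$, where $\Phi$ is the standard normal distribution function;*

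(iii) *$E\zeta_c^2+E[\zeta_c-Z(0)]^2\le1$, and $\zeta_c=Z(0)$ a.s. if and only if every $c_j$ is infinite.*

**Proof.** Condition (i) of Lemma 2.2 is immediate. For its condition (ii), apply (2.2) and Lemma 2.1(i) with $b=s+\mathbf 1$ and boxes of side $c_j$ in direction $j$. When $c_j=\infty$, use a side longer than that of $D_n$. For large $n$ and any nondecreasing version,

$$\theta_n(s)\le\ell(s)+d+\sup_\Lambda\bar\xi_\Lambda,$$

where the $\xi_i$ are the suprema of $|Z|$ over a lattice of unit cubes. They are finitely dependent and satisfy $Ee^{\xi_i}\le e^C$. Summing (2.3) with $\tau=1$ over $m=1,2,4,\dots$ gives the required upper tail. The lower tail is symmetric.

Lemma 2.2 now gives $\zeta_c$. By translation, $\theta_n(s)-\ell(s)$ converges in probability, for each $s$, to the same functional of the shifted field.

(i) The field $-Z(-\,\cdot)$ has the law of $Z$, and $-\theta_n(-\,\cdot)$ is a version of its fit on $-D_n$. The limit depends on neither the boxes nor the version, so $-\zeta_c$ has the law of $\zeta_c$.

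To exclude atoms, pass to a subsequence along which $\theta_n$ converges a.s. at all rational points, and let $\theta=\limsup\theta_n$. This function is finite and nondecreasing, and $\theta_n\to\theta$ at its continuity points. A nondecreasing real function on $\mathbb R^d$ is differentiable almost everywhere (Chabrillac and Crouzeix (1987)). By Fubini's theorem, $\theta(s)-\ell(s)$ has the law of $\zeta_c$ for almost every $s$.

Fix a real $\gamma$. At almost every point $s_0=(y_0,u_0)$ of $\{\theta-\ell=\gamma\}$, this set has density one and $\theta$ is differentiable, so that $\nabla\theta(s_0)=\mathbf 1$. We claim that $X_c(s_0)$ equals $t=\theta(s_0)$.

For small $r$ we have $\theta(y,u_0-r/4)<t<\theta(y,u_0+r/4)$ whenever $|y-y_0|\le3r$. Monotonicity, convergence at rational points and compactness then show that the height $h$ of $\{\theta_n>t\}$ satisfies $|h-u_0|\le r/2$ on this ball for large $n$. Replace $h$ on the ball by $h\vee(u_0+r-|y-y_0|)$. The result is admissible, and it removes from $\{\theta_n>t\}$ a set of positive volume within distance $Cr$ of $s_0$. If $X_c(s_0)<t$, this contradicts (2.1) for small $r$. The function $h\wedge(u_0-r+|y-y_0|)$ excludes $X_c(s_0)>t$ in the same way.

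Thus $Z(s/c)=\gamma$ almost everywhere on $\{\theta-\ell=\gamma\}$. Fubini's theorem gives $P[\zeta_c=\gamma]\le P[Z(0)=\gamma]=0$.

(ii) We use the Gaussian isoperimetric inequality (Sudakov and Tsirelson (1974), Borell (1975)). If a Borel set $A$ has centered Gaussian measure $\Phi(u)$, and $\mathcal K$ is the unit ball of the reproducing kernel space, then $A+z\mathcal K$ has inner measure at least $\Phi(u+z)$.

Since $Z(\cdot/c)$ has unit variance, the members of $\mathcal K$ are bounded by one. Adding a member of $z\mathcal K$ to the data therefore raises $\theta_n(0)$ by at most $z$. Take $A=\{\theta_n(0)\le t\}$ and let $n\to\infty$. The distribution function $G_c$ of $\zeta_c$ is continuous, so

$$G_c(t+z)\ge\Phi\big(\Phi^{-1}(G_c(t))+z\big). \tag{2.11}$$

By (i), $G_c(0)=1/2$. The case $t=0$ and symmetry give (ii).

(iii) Take $D_n=[-n,n]^d$. Since $\ell$ is nondecreasing, the projection inequality gives

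$$\int_{D_n}\big[(\theta_n-\ell)^2+(X_c-\theta_n)^2\big]\,ds\le\int_{D_n}Z(s/c)^2\,ds.$$

Put $s=nv$ with $v\in(-1,1)^d$. The boxes $D_n-nv$ eventually contain every bounded set. By stationarity, $(\theta_n(s)-\ell(s),Z(s/c))$ therefore converges in law to $(\zeta_c,Z(0))$. Divide by the volume, take expectations and apply Fatou's lemma to obtain the inequality.

If all $c_j$ are infinite, then $X_c=\ell+Z(0)$ is its own fit. Conversely, if $\zeta_c=Z(0)$ a.s., then $\theta_n(s)\xrightarrow{P}X_c(s)$ for each $s$, so $X_c(\mathbf 1)\ge X_c(0)$ a.s. When some $c_j$ is finite this is impossible, because $Z(\mathbf 1/c)-Z(0)$ is a nondegenerate normal variable. □

We complete the definition by setting $\zeta_c=0$ when $c\in[0,\infty]^d$ has a zero coordinate.

## 3. Asymptotic distribution of $g_n^{**}(x)$.

Fix $x$ in the interior of $T$. Put $N=na_n^d$ and $v_i=(x_i-x)/a_n$. For a set $I$ of indices let

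$$Z_n^I(v)=\sum_{i\in I}\omega_i(v)e_i,\qquad\omega_i(v)=\frac1{\sigma_na_n^d}\int_{A_i}k\Big(\frac{x-z}{a_n}+v\Big)\,dz.$$

Suppose that $N\to\infty$, so that $\rho_n=o(a_n)$. There is then a constant $L$ such that

$$|\omega_i(v)|\le CN^{-1/2}1\{|v-v_i|_\infty\le L\},\qquad|\omega_i(v)-\omega_i(v')|\le CN^{-1/2}|v-v'|^\beta, \tag{3.1}$$

and at most $CN$ of the $\omega_i$ are nonzero on any unit cube.

For $x+a_nb\in T$, let $\Gamma_n^I(b)$ be the largest $w$-weighted average of $Z_n^I((y-x)/a_n)$ over a nonempty set of the form $\{y\in S_n\cap U:y\le x+a_nb\}$, with $U$ upper. We omit $I$ when it contains all indices.

**Lemma 3.1.** *Suppose that $a_n\to0$, $N\to\infty$ and $\delta_n=o(a_n)$.*

(i) *If $Q$ is a cube or $\mathbb R^d$, and $I=\{i:v_i\in Q\}$, then $Z_n^I$ converges in law, uniformly on compact sets, to $\|k\|_2^{-1}\int_Qk(\cdot-z)\,dW(z)$.*

(ii) *$\limsup_n\sup_bP[\Gamma_n(b)>M]\le Ce^{-M/C}$ for all $M$.*

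(iii) *For every $\epsilon>0$ there is a $K$ such that, for all large $n$, $P[\Gamma_n^I(b)>\epsilon]\le\epsilon$ whenever the $\omega_i$, $i\in I$, vanish on $b+[-K,K]^d$.*

**Proof.** We use two standard inequalities (van der Vaart and Wellner (1996), Sections 2.2 and 2.3).

The first is symmetrization. For convex increasing $\Psi$, the expectation of $\Psi$ at the supremum norm of a sum of independent centered processes does not decrease when the terms are multiplied by 2 and by independent random signs.

The second is Dudley's entropy bound for the signed sum, given the errors. Let $V$ be $N^{-1}$ times the sum of the squared errors relevant to a cube of side $\eta\le1$. By (3.1), the supremum of the signed sum over that cube has sub-Gaussian norm at most $CV^{1/2}$. Its oscillation over the cube has sub-Gaussian norm at most $C\eta^\beta V^{1/2}$.

(i) The covariances are Riemann sums for the stated limit, and Lindeberg's condition follows from (3.1). The two inequalities bound the expected modulus of continuity at distance $\eta$, on a compact set, by $C\eta^\beta(\log(2/\eta))^{1/2}$. This gives tightness.

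(ii) and (iii). Fix $\eta\in(0,1]$. Apply Lemma 2.1(i), in the coordinates $v$, with cubes $C_i$ of side between $\eta/2$ and $\eta$. Let $\xi_i$ be the maximum of $wZ_n^I$ over the grid points in $C_i$, or $0$ if there are none. Then

$$\Gamma_n^I(b)\le\big(\sup_\Lambda\bar\xi_\Lambda\big)_+\big/\min w.$$

For $m=1,2,4,\dots$ put $\tau=m^{-1/(4d)}$. Let $e_l'$ be $e_l1\{|e_l|\le N^{1/2}/\tau\}$ minus its mean. Then $\xi_i\le\xi_i'+\xi_i''$, where $\xi_i'$ is formed from the $e_l'$, and $\xi_i''=CN^{-1/2}\sum|e_l-e_l'|$ with the sum over the indices relevant to $C_i$.

We have $E\xi_i''\le C\tau\epsilon_n$, where $\epsilon_n=Ee_1^21\{e_1^2>N\}\to0$. By Lemma 2.1(ii),

$$\sum_{m=1,2,4,\dots}E\max_{m\le|\Lambda|<2m}\bar\xi''_\Lambda\le C\epsilon_n. \tag{3.2}$$

Next, $w$ is uniformly continuous and the sums are centered, so the oscillation bound gives $E\xi_i'\le C\eta^\beta$ for large $n$. With $V$ formed from the $e_l'$, the supremum bound gives

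$$E\big[\xi_i'^2e^{\tau|\xi_i'|}\big]\le CE\big[Ve^{C\tau^2V}\big]\le C.$$

The last step uses independence, $Ee_l'^2\le\sigma^2$ and $\tau^2e_l'^2/N\le4$. Since $e^u\le1+u+u^2e^{|u|}$, it follows that $Ee^{\tau\xi_i'}\le\exp[C\tau(\eta^\beta+\tau)]$. The $\xi_i'$ satisfy the independence condition of Lemma 2.1(iii) with $r\le C/\eta$. Hence

$$P\Big[\max_{m\le|\Lambda|<2m}\bar\xi'_\Lambda>C(\eta^\beta+\tau)+M\Big]\le\exp\big(Cm^{1-1/(2d)}-C^{-1}\eta^dMm^{1-1/(4d)}\big). \tag{3.3}$$

For (ii), take $\eta=1$, sum (3.3) over $m$, and use (3.2).

For (iii), first choose $\eta$ and $M$ small. Then choose a power of two $m_0$ so large that $\tau$ is small for $m\ge m_0$ and the sum of (3.3) over these $m$ is small. If $K=m_0$, then $\bar\xi_\Lambda=0$ for every diagram of size less than $m_0$. Together with (3.2), this proves (iii). □

**Theorem 3.2.** *In the setting of Section 1, suppose that:*

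(i) *$x$ is interior to $T$, $a_n\to0$ and $na_n^d\to\infty$;*

(ii) *there are vectors $c_n\in[0,\infty)^d$, converging to some $c\in[0,\infty]^d$, such that for every $R$*

$$\sup\Big\{\Big|\frac{m_n(x+a_nv)-m_n(x)}{\sigma_n}-c_n\cdot v\Big|:\ |v_j|\le\frac R{1+c_{nj}}\text{ for all }j\Big\}\to0;$$

(iii) *$(1+|c_n|)(\rho_n+\delta_n)=o(a_n)$.*

*Then*

$$\Big(\frac{g_{1n}(x)-m_n(x)}{\sigma_n},\ \frac{g_n^{**}(x)-m_n(x)}{\sigma_n}\Big)\xrightarrow{L}(Z(0),\zeta_c). \tag{3.4}$$

*The limit of the second coordinate is standard normal if and only if all $c_j=\infty$. It is degenerate if and only if some $c_j=0$.*

**Proof.** The last two statements follow from Theorem 2.3 and the definition of $\zeta_c$, so it suffices to prove (3.4). Since $k\ge0$, the function $m_n$ is nondecreasing, and for large $n$

$$m_n(y-\rho_n\mathbf 1)\le Eg_{1n}(y)\le m_n(y+\rho_n\mathbf 1),\qquad y\in T.$$

By (ii) and (iii), uniformly for $v$ in any of the windows in (ii),

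$$\sigma_n^{-1}[g_{1n}(x+a_nv)-m_n(x)]=c_n\cdot v+Z_n(v)+o(1). \tag{3.5}$$

Also, $Eg_{1n}(y)\le m_n(x+a_nv+\rho_n\mathbf 1)$ at every grid point $y\le x+a_nv$, however distant. Hence (2.2) gives

$$\sigma_n^{-1}[g_n^{**}(x+a_nv)-m_n(x)]\le c_n\cdot v+\Gamma_n(v)+o(1). \tag{3.6}$$

The mirror image argument, started at the grid point just below $x+a_nv$, gives the corresponding lower bound. The displacement is negligible by (iii). We therefore give the estimates below for upper bounds only.

*Case 1: all $c_j>0$.* By Lemma 3.1(i) and Skorokhod's theorem, the samples and $Z$ may be placed on one probability space so that $Z_n\to Z$ a.s., uniformly on compact sets.

Introduce coordinates $s$ by $y=x+a_ns/c_n$. Let $X_n$ and $\theta_n$ be $g_{1n}$ and $g_n^{**}$ in these coordinates, centered at $m_n(x)$ and divided by $\sigma_n$. Let $\nu_n$ give the image of $y\in S_n$ the mass

$$\frac{w(y)}{w(x)}\prod_{j=1}^d\frac{\delta_nc_{nj}}{a_n}.$$

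Then $(\nu_n,X_n,\theta_n)$ is a fit.

Since the $c_{nj}$ are eventually bounded away from zero, each bounded set of $s$ corresponds to a subset of a window in (ii). By (3.5), $X_n\to X_c$ uniformly on compact sets. On such sets $w(y)/w(x)\to1$, and the mesh of $\nu_n$ tends to zero by (iii). The boundary of an upper set is a $d$-Lipschitz graph, so the grid cells which meet it in a fixed cube have uniformly small total volume. This verifies condition (i) of Lemma 2.2.

Condition (ii) of that lemma follows from (3.6) and Lemma 3.1(ii). Thus the sequence is regular, and $\theta_n(0)$ has the same limit $\zeta_c$ as the fits in Theorem 2.3. Since $X_n(0)\to Z(0)$, (3.4) follows.

*Case 2: some $c_j=0$, say $c_1=0$.* Fix $\epsilon\in(0,1)$ and take $K$ from Lemma 3.1(iii). For $j=1,\dots,J$ put

$$b_j=(3(K+L)j,0,\dots,0),\qquad I_j=\{i:|v_i-b_j|_\infty\le K+L\},$$

and let $F_j=\{\sup_v|Z_n^{I_j}(v)|<\epsilon\}$.

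The sets $I_j$ are disjoint, so the events $F_j$ are independent. Each $Z_n^{I_j}$ vanishes outside a fixed compact set. A continuous centered Gaussian field on a compact set has supremum norm below $\epsilon$ with positive probability. Hence, by Lemma 3.1(i), $\liminf_nP(F_j)\ge\pi_0$ for some $\pi_0>0$ not depending on $j$.

Let $j^*$ be the largest $j$ for which $F_j$ occurs. The event $\{j^*=j\}$ depends only on the errors in $I_j\cup\dots\cup I_J$. By (3.1), none of these errors enters $\Gamma_n^{I_j^c}(b_j)$, and Lemma 3.1(iii) applies to that variable. Moreover, $\Gamma_n(b_j)\le\epsilon+\Gamma_n^{I_j^c}(b_j)$ on $F_j$. Therefore

$$\liminf_nP\Big[\min_{j\le J}\Gamma_n(b_j)\le2\epsilon\Big]\ge(1-\epsilon)\big[1-(1-\pi_0)^J\big].$$

Now $g_n^{**}(x)\le g_n^{**}(x+a_nb_j)$ and $c_n\cdot b_j\to0$. Using (3.6) and letting $J\to\infty$, we obtain

$$\limsup_nP[g_n^{**}(x)-m_n(x)>3\epsilon\sigma_n]\le\epsilon.$$

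With the corresponding lower bound, the second coordinate in (3.4) tends to zero in probability. The first converges by (3.5). □

**Corollary 3.3.** *Let $0<\alpha\le1$ and $B<\infty$. Let $\mathcal G$ consist of the nondecreasing $g$ with $|\nabla g|\le B$ and $|\nabla g(y)-\nabla g(y')|\le B|y-y'|^\alpha$. Assume condition* (i) *of Theorem 3.2 and*

$$na_n^{d+2+2\alpha}\to0,\qquad\rho_n+\delta_n=o(\min(a_n,\sigma_n)). \tag{3.7}$$

*Let $\hat\sigma_n/\sigma_n\to1$ in probability, uniformly over $\mathcal G$. Then, for every $z>0$,*

$$\liminf_{n\to\infty}\ \inf_{g\in\mathcal G}P\big[|g_n^{**}(x)-g(x)|\le z\hat\sigma_n\big]\ge2\Phi(z)-1. \tag{3.8}$$

**Proof.** Take any sequence of functions in $\mathcal G$ and put $c_n=a_n\nabla g(x)/\sigma_n$. Every subsequence has a further subsequence along which $c_n$ converges in $[0,\infty]^d$. Since $k$ is even, for bounded $v$

$$m_n(x+a_nv)=g(x)+a_n\nabla g(x)\cdot v+O(a_n^{1+\alpha}),$$

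and $a_n^{1+\alpha}=o(\sigma_n)$ by (3.7). So the conditions of Theorem 3.2 hold along that subsequence, and $[g_n^{**}(x)-g(x)]/\hat\sigma_n\xrightarrow{L}\zeta_c$. Finally, $P[|\zeta_c|<z]\ge2\Phi(z)-1$, by Theorem 2.3 or because $\zeta_c=0$. □

**Remarks.** (1) In Corollary 3.3 one may estimate $\sigma^2$ by the mean of $[Y_i-g_{1n}(x_i)]^2$ over $x_i\in T$, since the mean squared error of $g_{1n}$ tends to zero uniformly on $T$ and $\mathcal G$. The requirement on $\rho_n$ in (3.7) follows from the other assumptions when $d\le4$. It also follows, for every $d$, when $na_n^{d+2}$ is bounded.

(2) Let $g$ be fixed and differentiable at $x$. Assume (i) of Theorem 3.2, $\delta_n=o(a_n)$ and $na_n^{d+2}\to\lambda\in[0,\infty)$. Then $m_n(x+a_nv)=g(x)+a_n\nabla g(x)\cdot v+o(a_n)$ and $a_n=O(\sigma_n)$, so

$$\frac{g_n^{**}(x)-g(x)}{\sigma_n}\xrightarrow{L}\zeta_c,\qquad c=\frac{\lambda^{1/2}\nabla g(x)}{\sigma\|k\|_2}.$$

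This applies to every nondecreasing $g$ at almost every $x\in T$. If $\lambda$ and the partial derivatives are positive, the rate is $n^{-1/(d+2)}$ and the limit is continuous, with variance strictly below one.

(3) Let $g$ be fixed and twice continuously differentiable near $x$, and let $na_n^{d+4}=O(1)$. Then condition (ii) holds with $c_n=a_n\nabla g(x)/\sigma_n$, along any subsequence where this converges. Indeed, if $\partial_jg(x)=0$, then $\partial_jg$ has a minimum at $x$, so row $j$ of the Hessian vanishes. Otherwise $|v_j|=O(\sigma_n/a_n)$ in the window. The quadratic term is $o(\sigma_n)$ in either case.

Thus, under (i) and (iii), a single vanishing partial derivative gives $g_n^{**}(x)-m_n(x)=o_P(\sigma_n)$. This confirms, for the present estimator, the improvement anticipated by Westling, van der Laan and Carone (2020). The exact smaller order is not determined here.

(4) Applying Theorem 3.2 to linear functions, along a diagonal sequence, shows that the law of $\zeta_c$ is weakly continuous in $c$. For $c\in(0,\infty]^d$, (2.11) shows that $G_c$ is strictly increasing where $0<G_c<1$. Hence $z(c)=G_c^{-1}(\Phi(z))$ is continuous in $c$ and at most $z$. Suppose that Theorem 3.2 applies with such a $c$, that $m_n(x)-g(x)=o(\sigma_n)$, and that $\hat c_n\xrightarrow{P}c$ and $\hat\sigma_n/\sigma_n\xrightarrow{P}1$. Then $g_n^{**}(x)\pm z(\hat c_n)\hat\sigma_n$ has limiting coverage exactly $2\Phi(z)-1$.

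(5) The restriction to interior points cannot be dropped. Let $g=0$, let $k$ be a product of $d$ copies of one kernel, and let $x$ be the upper corner of $T$. The grid points within $a_n$ of the corner along any one edge of $S_n$ form an upper subset of $S_n$. So $g_n^{**}(x)$ is at least the largest of $d$ edge averages of $g_{1n}$. After division by $\sigma_n$, these converge to a common multiple of $Z(0)$ plus independent normal variables, with coefficients and positive variances not depending on $d$. The asymptotic coverage of the normal interval at the corner therefore tends to zero as $d$ grows.
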